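# Exact minimax rates for Lévy processes with stable and compound Poisson parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sum of a drift, a symmetric $\alpha$-stable process and a compound Poisson process, observed at a fixed time step. The jump law has a bounded moment of order $\eta$, and its characteristic function lies below a polynomial or exponential envelope of order $\beta$. When $\alpha$ is known we determine, for all $\alpha$, $\beta$ and $\eta$ and up to constant factors, the minimax rates for the drift, the stable scale, the jump intensity, the jump distribution function and, if the envelope is integrable, the jump density. The supersmooth rates of Chen, Delaigle and Hall (2010) lose an arbitrarily small power of the sample size and require $\beta\ge\alpha$. Both limitations are removed. Outside three boundary cases we also find the rates when $\alpha$ is unknown, including the rate for $\alpha$ itself.

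*JEL classification:* C13, C14

*Keywords:* Deconvolution; Empirical characteristic function; Lévy process; Minimax rate; Stable law; Supersmooth distribution

## 1. Introduction

Returns that mix frequent small movements with occasional large ones can be modelled by adding a compound Poisson process to a symmetric stable process with drift. Chen, Delaigle and Hall (2010), referred to below as CDH, showed how to recover the components of this model from $n$ equally spaced increments. Their rates are sharp when the stable index $\alpha$ is known and the jump law is ordinary smooth, with unrestricted tails.

Less is known when the jump law is supersmooth, with characteristic function of order $\exp(-\gamma|t|^\beta)$. Writing $c$ for the stable scale, the rates in Corollary 3.2 and Theorem 3.3 of CDH are $n^{\delta-1/2}$ if $\beta>\alpha$, and $n^{\delta-\gamma/\{2(c+\gamma)\}}$ if $\beta=\alpha$, for every $\delta>0$. The case $\beta<\alpha$ is not treated.

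In this paper we construct new estimators and prove lower bounds that match their rates up to constants. We keep the smoothness and moment conditions of CDH, imposed uniformly over a class. For known $\alpha$, every index, order of smoothness and order of moment is covered. Three effects appear that a factor $n^\delta$ conceals.

First, in the supersmooth case the useful high frequencies occupy a short window, over which the intensity, scale and index have nearly collinear effects. Unless the tails of the data resolve this collinearity, an unknown scale costs a power of $\log n$, and an unknown index costs the same power again. For $\alpha<2$, estimating a supersmooth jump density in the uniform norm turns out to be strictly harder than conventional deconvolution.

Secondly, if $\alpha>1$ the errors in the empirical characteristic function are strongly correlated across that window, and can be partly cancelled. When $\beta\ge\alpha$, the moment condition therefore enters the optimal rate.

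Thirdly, if $\alpha<2$ and the jumps have a moment of order $\eta>\alpha$, low frequencies carry information about the scale and index. In the ordinary smooth case with $\alpha$ known, the minimax rate for the scale then changes from logarithmic to $n^{-(\eta-\alpha)/(2\eta-\alpha)}$.

Spectral methods for related Lévy models were developed by Belomestny and Reiss (2006), Neumann and Reiss (2009), Gugushvili (2009) and Kappus (2014). Gugushvili (2012) treated $\alpha=2$ with supersmooth jumps of order less than 2. He obtained upper bounds for the scale, and for the Lévy density away from the origin, without matching lower bounds. Belomestny (2010) derived logarithmic minimax rates for the index over a wider class of processes. Duval et al. (2024) gave adaptive minimax results for a different target, the density of an increment.

In conventional deconvolution, Butucea and Tsybakov (2007) obtained sharp results for supersmooth signals that are rougher than the noise, and Lacour (2006) computed upper bounds for general orders. Butucea and Matias (2005) showed that an unknown noise scale can slow density estimation, and Butucea et al. (2008) treated an unknown index. In those two papers the signal must be rougher than the noise for the model to be identifiable. No such restriction arises here.

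Section 2 describes the model and the estimators. Section 3 gives their rates and the lower bounds, and lists the cases left open. Proofs are collected in the Appendix.

## 2. Model and methodology

### 2.1. Lévy process model

The data are independent copies $X_1,\dots,X_n$ of $X=b+W+Z_1+\dots+Z_N$. Here $W$ is symmetric stable, $N$ is Poisson with mean $\lambda$, the $Z_j$ are copies of $Z$, and all these variables are independent. Let $F$ and $\chi$ be the distribution and characteristic functions of $Z$. The characteristic function of $X$ is $\phi=e^\psi$, where

$$\psi(t)=\mathrm itb-c|t|^\alpha+\lambda\{\chi(t)-1\}.\tag{2.1}$$

Let $\Theta$ be the class of $\theta=(b,c,\alpha,\lambda,F)$ for which $b$, $c$ and $\lambda$ lie in fixed compact intervals, the last two in $(0,\infty)$, and

$$|\chi(t)|\le L\,\omega(t)\ \text{ for all }t,\qquad E|Z|^\eta\le M.\tag{2.2}$$

The envelope is either ordinary smooth or supersmooth:

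$$\omega(t)=(1+|t|)^{-\beta}\qquad\text{or}\qquad\omega(t)=\exp(-\gamma|t|^\beta).\tag{2.3}$$

The constants $L,M,\beta,\gamma,\eta$ are positive. The index is either known or ranges over $[\alpha_-,\alpha_+]\subset(0,2]$; if it is known, put $\alpha_\pm=\alpha$. Statements about the density $f=F'$ assume, in the ordinary smooth case, that $\beta>1$. We also consider the truncated mean $a=E\{ZI(|Z|\le p)\}$, for fixed $p>0$.

Put $\eta_*=\eta$ if $\alpha$ is known to equal 2, and $\eta_*=\min(\eta,\alpha)$ otherwise. Define

$$\kappa=\begin{cases}1-\alpha&\text{if }\alpha\le1,\\ \eta_*(\alpha-1)&\text{if }\alpha>1,\end{cases}\tag{2.4}$$

and let the critical frequency $T=T_n(\alpha,c)$ be the largest root of

$$\omega(T)=(nT^\kappa)^{-1/2}\exp(cT^\alpha).\tag{2.5}$$

Our rates are expressed through $T$, $\epsilon=\omega(T)$ and

$$m=\begin{cases}1&\text{(ordinary smooth)},\\T^{\min(\alpha,\beta)}&\text{(supersmooth)},\end{cases}\qquad
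\rho=\begin{cases}n^{-(\eta-\alpha)/(2\eta-\alpha)}&\text{if }\alpha<\min(\eta,2),\\1&\text{otherwise}.\end{cases}\tag{2.6}$$

### 2.2. Estimation from high frequencies

Let $\hat\phi$ be the empirical characteristic function, and $\hat\psi$ its continuous logarithm with $\hat\psi(0)=0$. An estimator whose formula is undefined is set to zero. Put $J=\lceil\eta\rceil$, and fix a bounded real function $w$ on $[-1,1]$ such that

$$\int w(u)\,du=1,\qquad\int w(u)\,u^le^u\,du=0\quad(0\le l<J).\tag{2.7}$$

Such a function exists because $1,e^u,\dots,u^{J-1}e^u$ are linearly independent. Given tuning constants $S$, $\mu$ and $\sigma$, define for $j=0,1,2$,

$$t_j(u)=Se^{\sigma u-j/\mu},\qquad y_j=-\int w(u)\,\Re\hat\psi\{t_j(u)\}\,du,\qquad V(x)=\int w(u)e^{x\sigma u}\,du.$$

Apart from error terms, $y_j$ is $\lambda$ plus a geometric sequence. Aitken's extrapolation formula therefore suggests

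$$\hat\alpha=\mu\log\frac{y_0-y_1}{y_1-y_2},\qquad
\hat c=\frac{y_0-y_1}{(1-e^{-\hat\alpha/\mu})S^{\hat\alpha}V(\hat\alpha)},\tag{2.8}$$

$$\hat\lambda=y_0-\hat cS^{\hat\alpha}V(\hat\alpha),\qquad
\hat b=\frac1{SV(1)}\int w(u)\,\Im\hat\psi\{t_0(u)\}\,du.\tag{2.9}$$

If $\alpha$ is known we take $\hat\alpha=\alpha$. The tuning constants are chosen as follows.

*Rule 1 (ordinary smooth case).* Take $S=\inf\{t>0:|\hat\phi(t)|\le n^{-1/4}\}$, $\mu=1$ and $\sigma=0$. Duval and Kappus (2019) use a threshold of a similar kind.

*Rule 2 (supersmooth case).* Apply Rule 1 and (2.8) to the first half of the sample. Project the results onto their parameter intervals, obtaining $\tilde\alpha$ and $\tilde c$. With $\hat T=T_n(\tilde\alpha,\tilde c)$, take

$$\sigma=(\tilde c\tilde\alpha\hat T^{\tilde\alpha})^{-1},\qquad\mu=\min(\sigma^{-1},\hat T^\beta),\qquad S=\hat Te^{3\sigma}.$$

Compute the final estimators from the second half of the sample.

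As in CDH, the jump law is then recovered by Fourier inversion. Put $\hat\chi(t)=1+\hat\lambda^{-1}\{\hat\psi(t)-\mathrm it\hat b+\hat ct^{\hat\alpha}\}$ and

$$\hat F(x)=\frac12-\frac1\pi\int_0^S\Im\{e^{-\mathrm itx}\hat\chi(t)\}\frac{dt}t,\qquad\hat f=\hat F',\qquad\hat a=\int_{-p}^px\hat f(x)\,dx.\tag{2.10}$$

One modification is made in the supersmooth case when $\eta_*>2$, which happens only if $\alpha$ is known to equal 2. For $S-1\le t\le S$, we add to $\hat\psi(t)$, in the definition of $\hat\chi$, the term

$$\frac1{\hat\phi(t)}\sum_{l=1}^J(-1)^l\binom Jl(\hat\phi-\bar\phi)\{t+l(S-t)\},\qquad\bar\phi(t)=\exp(\mathrm it\hat b-\hat ct^2-\hat\lambda).\tag{2.11}$$

It uses the residuals beyond $S$ to cancel noise just below $S$.

### 2.3. Estimation of $\alpha$ and $c$ from low frequencies

Suppose $\alpha_+<\min(\eta,2)$. Near the origin the stable exponent is then less smooth than $\chi$, and can be isolated by differencing. Multiples of a frequency are combined in a related way, at high frequencies, by Belomestny (2010, Section 6.9). Put

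$$\hat\Gamma(t)=\sum_{|l|\le J}(-1)^l\binom{2J}{J+l}\Re\hat\psi(lt),\qquad B(\alpha)=-\sum_{|l|\le J}(-1)^l\binom{2J}{J+l}|l|^\alpha,$$

$$\hat\alpha=\log_2\frac{\hat\Gamma(2t)}{\hat\Gamma(t)},\qquad\hat c=\frac{\hat\Gamma(t)}{B(\hat\alpha)t^{\hat\alpha}}.\tag{2.12}$$

If $\alpha$ is known, take $\hat\alpha=\alpha$ and $t=n^{-1/(2\eta-\alpha)}$. Otherwise, obtain a preliminary index $\bar\alpha$ by applying (2.12) to the first half of the sample with $t=n^{-1/(2\eta)}$. Then apply (2.12) to the second half with $t=n^{-1/(2\eta-\bar\alpha)}$.

The *low-frequency version* of our procedure uses (2.12) instead of (2.8) for the final estimators of $\alpha$ and $c$, and is otherwise unchanged.

## 3. Theoretical properties

### 3.1. Properties of estimators of $b$, $c$, $\alpha$ and $\lambda$

We distinguish three settings.

- **Setting I.** The index is known. We use the low-frequency version when $\alpha<\min(\eta,2)$, provided in the supersmooth case that also $\rho<\mu\,\omega(\hat T)\hat T^{-\alpha}$.
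- **Setting II.** The index is unknown, and we use (2.8).
- **Setting III.** The index is unknown, $\alpha_+<\min(\eta,2)$, and $\Theta$ is replaced by its subset on which $\rho\le n^{-\zeta}\epsilon$, for a fixed $\zeta>0$. We use the low-frequency version.

Define rates by the following table.

| Setting | $r_b$ | $r_\alpha$ | $r_c$ | $r_\lambda$ |
|---|---|---|---|---|
| I | $\epsilon/T$ | (known) | $\min(m\epsilon T^{-\alpha},\rho)$ | $\epsilon+T^\alpha r_c$ |
| II | $\epsilon/T$ | $m^2\epsilon T^{-\alpha}$ | $m^2\epsilon T^{-\alpha}\log T$ | $m^2\epsilon$ |
| III | $\epsilon/T$ | $\rho$ | $\rho\log n$ | $\epsilon$ |

Rates are evaluated at the true $\theta$. We write $Y_n=O_p(r)$ if $\limsup_n\sup_{\theta\in\Theta}P_\theta(|Y_n|>Cr)\to0$ as $C\to\infty$.

**Theorem 3.1.** *In each of the three settings,*

$$\hat b-b=O_p(r_b),\qquad\hat c-c=O_p(r_c),\qquad\hat\lambda-\lambda=O_p(r_\lambda).$$

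*In Settings II and III, also $\hat\alpha-\alpha=O_p(r_\alpha)$.*

The proof is in Appendix A.1. Solving (2.5) makes the rates explicit.

**Case 1.** *Ordinary smooth jumps.* Here $T\asymp(\log n)^{1/\alpha}$ and $\epsilon\asymp(\log n)^{-\beta/\alpha}$. In Setting II the estimators of $b$ and $\lambda$ attain the rates of CDH, without knowledge of $\alpha$, $c$ or $\beta$ and for arbitrarily small $\eta$. The rate for $\alpha$ is $(\log n)^{-1-\beta/\alpha}$, and that for $c$ is larger by a factor $\log\log n$.

If $\alpha_+<\min(\eta,2)$, the restriction in Setting III holds on all of $\Theta$ for small $\zeta$ and large $n$. The scale is then estimated at a polynomial rate, whether or not $\alpha$ is known. This does not conflict with Theorem 3.5 of CDH, whose class has no moment constraint.

The rate $\rho$ has the form $n^{-D/(2D+\alpha)}$ familiar from tail estimation (Hall, 1982; Hall and Welsh, 1984), with $D=\eta-\alpha$. Because we work with $\psi$, the higher-order terms in the tail of the stable law place no limit on $D$.

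**Case 2.** *Supersmooth jumps.* Here $T\asymp(\log n)^{1/\max(\alpha,\beta)}$ and $m\asymp(\log n)^{\min(\alpha/\beta,\,\beta/\alpha)}$. Equation (2.5) determines $\epsilon$ for every $\beta$. In particular,

$$\epsilon\asymp\begin{cases}
\exp\big[-\gamma\{(\log n)/(2c)\}^{\beta/\alpha}\big]&\text{if }\beta<\alpha/2,\\[2pt]
\{n(\log n)^{\kappa/\alpha}\}^{-\gamma/\{2(c+\gamma)\}}&\text{if }\beta=\alpha,\\[2pt]
\{n(\log n)^{\kappa/\beta}\}^{-1/2}\exp\big[c\{(\log n)/(2\gamma)\}^{\alpha/\beta}\big]&\text{if }\beta>2\alpha.
\end{cases}$$

For example, if $\alpha=\beta=2$ and $\alpha$ is known, then $\epsilon\asymp\{n(\log n)^{\eta/2}\}^{-\gamma/\{2(c+\gamma)\}}$. The rates for $b$, $c$ and $\lambda$ are $\epsilon(\log n)^{-1/2}$, $\epsilon$ and $\epsilon\log n$, respectively.

### 3.2. Properties of estimators of the distribution of $Z$

Put $r_F=r_a=r_\lambda$ and $r_f=Tr_\lambda$.

**Theorem 3.2.** *In each of the three settings,*

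$$\|\hat F-F\|_\infty=O_p(r_F),\qquad\hat a-a=O_p(r_a).$$

*If $\omega$ is integrable, then also $\|\hat f-f\|_\infty=O_p(r_f)$.*

**Remark 1** (*Comparison with deconvolution*). Consider the supersmooth case with $\alpha<2$ or $\eta\le2$. If we observed $n$ copies of $W+Z$, with the law of $W$ known, Fourier inversion up to frequency $T$ would estimate $f$ with uniform error $O_p(T^{1-\min(\alpha/2,\beta)}\epsilon)$. Since $r_f\ge T\epsilon$, this is smaller than $r_f$ by at least a power of $\log n$. In view of Theorem 3.3 below, the equivalence of the two problems, which CDH found up to factors $n^\delta$, fails for exact rates.

Theorem 3.2 and Remark 1 are proved in Appendix A.2.

### 3.3. Optimality

Call $\theta_\circ=(b,c,\alpha,\lambda,F_\circ)$ *interior* if $b$, $c$ and $\lambda$ are interior to their intervals, $F_\circ$ satisfies (2.2) with constants strictly smaller than $L$ and $M$, and, when the index is unknown, $\alpha_-<\alpha\le\alpha_+$. Such points exist if the intervals are nondegenerate and $L$ and $M$ are large enough.

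**Theorem 3.3.** *Let $\theta_\circ$ be interior, and assume one of the following at $\theta_\circ$:*

(i) *Setting I, with no further condition;*

(ii) *Setting II, with $\eta<\alpha$, or with $\alpha<\min(\eta,2)$ and $\epsilon=O(n^{-\zeta}\rho)$ for some $\zeta>0$;*

(iii) *Setting III, with $\rho=o(n^{-\zeta}\epsilon)$.*

*Let $\vartheta$ denote $b$, $c$, $\lambda$ or $F$; or $\alpha$, if it is unknown; or $f$, if $\omega$ is integrable; or $a$, if $a\ne0$ at $F_\circ$. Then there is $C>0$ such that, for every neighbourhood $\mathcal U$ of $(b,c,\alpha,\lambda)$,*

$$\liminf_{n\to\infty}\ \inf_{\check\vartheta}\ \sup_{\theta\in\Theta(\mathcal U)}P_\theta\big(\|\check\vartheta-\vartheta\|>Cr_\vartheta\big)\ge\tfrac14.$$

*Here $\Theta(\mathcal U)$ is the part of $\Theta$ whose four real parameters lie in $\mathcal U$, the infimum is over all estimators, and the norm is the absolute value or the uniform norm.*

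The proof is in Appendix A.3. For known $\alpha$, Theorems 3.1–3.3 give the minimax rates for all $\alpha\in(0,2]$, $\beta>0$ and $\eta>0$.

To see what is covered for unknown $\alpha$, consider the limit of $\log(1/\epsilon)/\log n$. It is 0 in the ordinary smooth case. In the supersmooth case it is $0$, $\gamma/\{2(c+\gamma)\}$ or $\frac12$ according as $\beta<\alpha$, $\beta=\alpha$ or $\beta>\alpha$. Thus, on a sufficiently short interval of indices, (ii) or (iii) applies except in three cases:

- $\eta=\alpha$;
- $\alpha=2<\eta$;
- supersmooth jumps with $\beta=\alpha<\min(\eta,2)$ and $\gamma/\{2(c+\gamma)\}=(\eta-\alpha)/(2\eta-\alpha)$.

In those cases the upper bounds of Setting II remain valid, but we do not claim that they are optimal. We also do not address exact constants, or adaptation to the values of $\beta$, $\gamma$ and $\eta$ used in Rule 2 and Section 2.3.

## Appendix. Proofs

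Throughout, $n$ is large and $h=T^{1-\alpha}$. A quantity is *negligible* if it is $O\{(\log n)^{-C}\}$ for every $C$. Since $T$ lies between two positive powers of $\log n$, multiplication by a power of $T$ preserves negligibility. In the supersmooth case $\epsilon$ is negligible. In A.1 and A.2 all bounds are uniform over $\Theta$, and $\Delta=(\hat\phi-\phi)/\phi$. If $|\Delta|\le\frac12$ on an interval containing 0, then $\hat\psi-\psi=\log(1+\Delta)$ there.

### A.1. Proof of Theorem 3.1

*Step 1: Preliminary bounds.* By (2.1), $|\phi(t)|\asymp\exp(-c|t|^\alpha)$, so $X$ has a uniformly bounded density. For $0<s\le1$,

$$E\min(1,|sX|)^2\lesssim s^{\min(\eta,\alpha)},\qquad E\min(1,|sX|)^{2J}\lesssim s^{\eta_*},\tag{A.1}$$

and the same holds for $X-b$. For the first bound, treat the summands of $X$ separately. Apply $\min(1,x^2)\lesssim\int_0^1(1-\cos ux)\,du$ to $sW$, and use

$$\min\Big(1,\Big|s\sum_{j\le N}Z_j\Big|\Big)^2\le N\sum_{j\le N}|sZ_j|^{\min(\eta,2)}.$$

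The second bound follows from the first unless $\alpha=2$ and $\eta_*=\eta>2$, when it follows from $E|X|^\eta\lesssim1$.

Next,

$$E|\hat\phi(s)-\phi(s)|^2\lesssim n^{-1}s^{\min(\eta,\alpha)},\qquad P\Big\{\sup_{|t|\le n}|\hat\phi(t)-\phi(t)|\le n^{-1/2}\log n\Big\}\to1.\tag{A.2}$$

The first part is immediate from (A.1). For the second, put $d=\min(\eta,\alpha_-)$. By (A.1), $\phi$ is Hölder continuous of order $d/2$, and $\max_j|X_j|\le n^{2/d}$ with probability tending to 1. On that event $\hat\phi$ has Lipschitz constant $n^{2/d}$. Hoeffding's inequality on a grid of polynomial size now gives the claim. From here on we work on the event in (A.2), or its analogue for each half of the sample.

*Step 2: Propagation of errors.* With $t=t_j(u)$, put

$$\delta_j=\int w(u)\{\lambda\chi(t)+\hat\psi(t)-\psi(t)\}\,du,\qquad\delta_*=\max_j|\delta_j|.$$

Suppose that $S\to\infty$, $\sigma\to0$, $\mu\ge1$ and $\mu^2\delta_*\to0$. Let $\bar\delta=\mu\delta_*$ if $\alpha$ is known, and $\bar\delta=\mu^2\delta_*$ otherwise. We have

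$$y_j=\lambda+Az^j-\Re\delta_j,\qquad A=cS^\alpha V(\alpha)\asymp S^\alpha,\qquad z=e^{-\alpha/\mu},\qquad1-z\asymp\mu^{-1}.$$

Hence $(y_1-y_2)/(y_0-y_1)=z+O(\mu\delta_*/A)$. It follows from (2.8) that $\hat A=\hat cS^{\hat\alpha}V(\hat\alpha)$ equals $A+O(\bar\delta)$. Since $V=1+O(\sigma)$ and $V'=O(\sigma)$ on bounded sets,

$$\begin{gathered}\hat b-b=O(\delta_*/S),\qquad\hat\lambda-\lambda=O(\bar\delta),\qquad\hat\alpha-\alpha=O(\bar\delta S^{-\alpha}),\\ \hat c-c=O(\bar\delta S^{-\alpha}+|\hat\alpha-\alpha|\log S).\end{gathered}\tag{A.3}$$

Writing $\hat ct^{\hat\alpha}=\hat A(t/S)^{\hat\alpha}/V(\hat\alpha)$ and using the mean value theorem, we also obtain

$$|\hat ct^{\hat\alpha}-ct^\alpha|\lesssim\bar\delta\,(t/S)^{\alpha_-/2}\qquad(0<t\le2S).\tag{A.4}$$

*Step 3: Rule 1.* By (A.2), $|\phi|\ge\frac12n^{-1/4}$ on $[0,S]$ and $|\phi(S)|\le2n^{-1/4}$. Therefore $cS^\alpha=\frac14\log n+O(1)$, $|\Delta|\le n^{-1/5}$ on $[0,S]$, and

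$$\delta_*\lesssim\omega(Se^{-2})+n^{-1/5}.$$

In the ordinary smooth case this gives $S\asymp T$ and $\delta_*\lesssim\epsilon$. In the supersmooth case it shows, through (A.3), that the errors of $\tilde\alpha$ and $\tilde c$ are negligible.

*Step 4: Rule 2.* Condition on a first half-sample for which those errors are negligible. Equation (2.5) reads $\Phi(T)=\frac12\log n$, where $\Phi(t)=ct^\alpha+\gamma t^\beta-\frac12\kappa\log t$. We have $t\Phi'(t)\to\infty$ as $t\to\infty$, and $\kappa$ is Lipschitz in $\alpha$ when $\alpha$ is unknown. Thus $\hat T-T$ is negligible. Consequently $c\alpha\sigma T^\alpha-1$ is negligible, $\mu\asymp m$, $\omega(\hat T)\sim\epsilon$ and $T\le S\sim T$.

Every frequency $t=t_j(u)$ lies between $\hat T\exp(-2\hat T^{-\beta})$ and $\hat Te^{4\sigma}$. Hence $\omega(t)\lesssim\epsilon$ and $t^\alpha\le T^\alpha+O(1)$. By (2.5) and (A.2), $|\Delta|\lesssim\epsilon T^{\kappa/2}\log n$ on $[0,Se^\sigma]$. On that interval, therefore, $(\hat\psi-\psi-\Delta)/\epsilon$ is negligible.

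It follows that $\delta_j$ equals $O(\epsilon)$ plus the centred sample mean of

$$K_j(x)=\int w(u)\frac{\exp\{\mathrm it_j(u)x\}}{\phi\{t_j(u)\}}\,du.$$

We shall prove that

$$E|K_j(X)|^2\lesssim T^{-\kappa}\exp(2cT^\alpha)=n\epsilon^2,\tag{A.5}$$

which gives $\delta_*=O_p(\epsilon)$.

Suppose $\alpha\le1$, and change variable from $u$ to $t$, noting that $dt/du\asymp h$. Then $K_j$ is the Fourier transform of a function of size $O(h^{-1}e^{cT^\alpha})$ on an interval of length $O(h)$. Parseval's identity and the boundedness of the density of $X$ give (A.5).

Suppose $\alpha>1$. Put $s=t_j(0)$, $D=|T^\alpha-s^\alpha|$ and, with $t=t_j(u)$,

$$\Lambda(u)=c(t^\alpha-s^\alpha)-u+\mathrm i(t-s)(x-b).$$

Since $\chi(t)=O(\epsilon)$,

$$|K_j(x)|\lesssim e^{cs^\alpha}\Big|\int w(u)e^ue^{\Lambda(u)}\,du\Big|+\epsilon e^{cT^\alpha}.$$

The real part of $\Lambda$ is bounded, so the integral is always $O(1)$. If $h|x-b|\le1$, put $\tau=\sigma^{1/2}+h|x-b|$. Then

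$$|\Lambda'|=|c\alpha\sigma t^\alpha-1+\mathrm i\sigma t(x-b)|\lesssim(1+D)\tau,\qquad|\Lambda^{(l)}|\lesssim\sigma^{l-1}\le\tau^l\quad(l\ge2).$$

By (2.7), the Taylor polynomial of $e^\Lambda$ of degree $J-1$ contributes nothing. The integral is therefore $O\{(1+D)^J\tau^J\}$. Moreover $e^{cs^\alpha}(1+D)^J\lesssim e^{cT^\alpha}$, because $s^\alpha\le T^\alpha+O(1)$. Thus, for all $x$,

$$|K_j(x)|\lesssim e^{cT^\alpha}\{\sigma^{J/2}+\min(1,h|x-b|)^J\}.$$

Now (A.5) follows from (A.1), since $h^{\eta_*}=T^{-\kappa}$ and $\sigma^J\asymp T^{-\alpha J}\le T^{-\kappa}$.

Under either rule, then, $S\asymp T$, $\mu\asymp m$ and $\delta_*=O_p(\epsilon)$. Result (A.3) proves the theorem in Setting II. It also does so in Setting I when (2.8) is used, since then $m\epsilon T^{-\alpha}\lesssim\rho$.

*Step 5: The low-frequency version.* We use the identity

$$\sum_{|l|\le J}(-1)^l\binom{2J}{J+l}\cos lx=\{2\sin(x/2)\}^{2J}.$$

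For $0<\alpha<2$ we have $|t|^\alpha=C_\alpha\int(1-\cos tx)|x|^{-1-\alpha}dx$ with $C_\alpha>0$. Hence $B(\alpha)=C_\alpha\int\{2\sin(x/2)\}^{2J}|x|^{-1-\alpha}dx>0$, and $B$ is smooth and bounded away from zero near $[\alpha_-,\alpha_+]$.

The population version of $\hat\Gamma(t)$ is $cB(\alpha)t^\alpha+\lambda E\{2\sin(tZ/2)\}^{2J}$, and its second term is $O(t^\eta)$. By (A.2), as $t\to0$,

$$\hat\Gamma(t)=cB(\alpha)t^\alpha\big[1+O_p\{t^{\eta-\alpha}+(nt^\alpha)^{-1/2}\}\big].$$

With $t=n^{-1/(2\eta)}$ this shows that $\bar\alpha-\alpha$ is polynomially small. The final frequency is therefore of exact order $n^{-1/(2\eta-\alpha)}$, at which the relative error is $O_p(\rho)$. Thus $\hat c-c=O_p(\rho)$ if $\alpha$ is known. Otherwise $\hat\alpha-\alpha=O_p(\rho)$ and $\hat c-c=O_p(\rho\log n)$.

In Setting I this version is used only when $\rho\lesssim m\epsilon T^{-\alpha}$, so that $r_c\asymp\rho$. In Setting III, $\rho/\epsilon$ is negligible. In both cases (A.4) holds with $\bar\delta$ replaced by $O_p(r_\lambda)$, and (2.9) gives $\hat\lambda-\lambda=O_p(r_\lambda)$. The estimator $\hat b$ is unchanged. ∎

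### A.2. Proof of Theorem 3.2

Leave aside the correction (2.11) for the moment. For $0<t\le S$,

$$\hat\lambda(\hat\chi-\chi)=(\hat\lambda-\lambda)(1-\chi)-\mathrm it(\hat b-b)+(\hat ct^{\hat\alpha}-ct^\alpha)+(\hat\psi-\psi).\tag{A.6}$$

The inversion formula in (2.10) gives $F$ exactly when $\hat\chi$ and $S$ are replaced by $\chi$ and $\infty$. Frequencies above $S$ contribute $O(\epsilon)$ to $F$, and $O(T\epsilon)$ to $f$ when $\omega$ is integrable.

By Appendix A.1, the first three terms in (A.6) are uniformly $O_p(r_\lambda)$, so they contribute $O_p(Tr_\lambda)$ to $\hat f-f$. They contribute $O_p(r_\lambda)$ to $\hat F-F$. For the second and third terms this follows by direct integration, using (A.4). For the first it holds because $\int_0^St^{-1}\sin(ty)\,dt$ is bounded in $S$ and $y$, and $\Im\{e^{-\mathrm itx}\chi(t)\}=E\sin\{t(Z-x)\}$.

It remains to show that, for $j=0,1$,

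$$\sup_x\Big|\int_0^Se^{-\mathrm itx}t^{-j}(\hat\psi-\psi)(t)\,dt\Big|=O_p(T^{1-j}r_\lambda).\tag{A.7}$$

By (A.2), the interval $[0,1]$ contributes $O_p(n^{-1/2})$, and $n^{-1/2}/\epsilon$ is negligible. In the ordinary smooth case the rest is covered by the bound $|\Delta|\le n^{-1/5}$. In the supersmooth case Step 4 allows us to replace $\hat\psi-\psi$ by $\Delta$. Put $G_j(x)=\int_1^Se^{-\mathrm itx}t^{-j}\Delta(t)\,dt$. We claim that, if $\eta_*\le2$,

$$\|G_j\|_\infty=O_p(T^{1-j-\alpha/2}\epsilon).\tag{A.8}$$

If $\alpha>1$, then $\kappa\le\alpha$, and (A.8) follows from

$$E\|G_j\|_\infty\lesssim n^{-1/2}\int_1^St^{-j}e^{ct^\alpha}dt\lesssim T^{1-j-\alpha+\kappa/2}\epsilon.$$

If $\alpha\le1$, note that $G_j(x)$ is the centred sample mean of $K(X-x)$, where $K(y)=\int_1^Se^{\mathrm ity}t^{-j}\phi(t)^{-1}dt$. We have

$$n^{-1/2}\|K\|_2\lesssim T^{1-j-\alpha}\epsilon,\qquad\|K\|_\infty\lesssim T^{1/2}\|K\|_2.$$

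For a fixed integer $k\ge1/\alpha_-$, Rosenthal's inequality gives

$$E|G_j(x)|^{2k}\lesssim n^{-k}\{E|K(X-x)|^2\}^k+n^{1-2k}E|K(X-x)|^{2k}.$$

Since $X$ has a bounded density and $T\le n$, integration over $x$ yields $E\|G_j\|_{2k}^{2k}\lesssim n^{-k}\|K\|_2^{2k}$. Nikol'skii's inequality states that $\|G\|_\infty\lesssim S^{1/(2k)}\|G\|_{2k}$ if $G$ has spectrum in $[-S,S]$. This proves (A.8).

Now suppose $\eta_*>2$, so that $\alpha=2$, $\kappa=\eta$ and (2.11) is used. The interval $[1,S-1]$ contributes $O_p[n^{-1/2}\exp\{c(S-1)^2\}]=o_p(\epsilon)$ to (A.7). On $[S,S+J]$ we have $\bar\phi/\phi=1+O_p(r_\lambda)$. Hence, uniformly for $t\in[S-1,S]$, the corrected estimator differs from $\psi(t)$ by

$$\frac1{\phi(t)}\sum_{l=0}^J(-1)^l\binom Jl(\hat\phi-\phi)\{t+l(S-t)\}+O_p(r_\lambda),$$

the quadratic terms being bounded as in Step 4. By (A.1), the second moment of the sum is at most a constant multiple of

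$$n^{-1}E|1-e^{\mathrm i(S-t)X}|^{2J}\lesssim n^{-1}(S-t)^\eta.$$

Since $n^{-1/2}\int_{S-1}^Se^{ct^2}(S-t)^{\eta/2}dt\lesssim\epsilon/T$, (A.7) holds for the corrected estimator.

This proves the results for $F$ and $f$. Integration by parts gives $|\hat a-a|\le4p\|\hat F-F\|_\infty$.

For Remark 1, the bias of the deconvolution estimator is $O(\int_T^\infty\omega)=O(T^{1-\beta}\epsilon)$. The proof of (A.8) used only that the data have a bounded density and that the divisor has modulus of order $\exp(-c|t|^\alpha)$. It therefore bounds the stochastic error by $O_p(T^{1-\alpha/2}\epsilon)$. ∎

### A.3. Proof of Theorem 3.3

As in Butucea and Matias (2005) and CDH, we change the real parameters and let the nonparametric component cancel the change over a band of frequencies. Here the change is made flat at the edge of the band, and the jump law is given extra mass wherever the perturbation requires it.

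Let $T,\epsilon,m,\rho$ be evaluated at $\theta_\circ$. Put $H=T/m\ge h$ and $k=J+1$. Let $\delta\in(0,1)$ be small and fixed; implied constants do not depend on it. Put $R=\infty$ if $\eta<\alpha$ or $\alpha=2$. Otherwise let $R$ be a power of 2 with $R\asymp n^{1/(2\eta-\alpha)}$. The letter $s$ ranges over integer powers of 2, and $u^{\rm Ft}(t)=\int e^{\mathrm itx}u(x)\,dx$.

*Step 1: The parameter changes.* We use five alternatives, leaving unmentioned parameters unchanged:

(a) $b'=b+\delta\epsilon/T$;

(b) $\lambda'=\lambda+\delta\epsilon$;

(c) in Setting I, $c'=c+\delta r_c$ and $\lambda'=\lambda-\delta r_cT^\alpha$;

(d) in Setting II, $\alpha'=\alpha-\delta r_\alpha$, $c'\alpha'T^{\alpha'}=c\alpha T^\alpha$ and $\lambda'=\lambda-c\delta m^2\epsilon/\alpha'$;

(e) in Setting III, $\alpha'=\alpha-\delta\rho$ and $c'R^{-\alpha'}=cR^{-\alpha}$.

In (d) and (e), $|c'-c|\asymp\delta r_c$. Thus each real parameter is moved by an amount of order $\delta$ times its rate in at least one alternative available in the given setting. For $\lambda$ this is (b), (c) or (d).

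All the changes tend to zero, and they alter the rates by bounded factors only. Indeed, they are negligible in the supersmooth case and in (e), while $(\alpha-\alpha')\log T\to0$ in (d). In particular, under (iii) the restriction that defines Setting III is preserved.

Define

$$Q(t)=c'|t|^{\alpha'}-c|t|^\alpha,\qquad P(t)=\mathrm it(b'-b)-(\lambda'-\lambda)-Q(t).$$

For $t>0$ write $z=t/T$. Then $Q=0$ in (a) and (b), $Q(t)=ct^\alpha\{(\alpha/\alpha')z^{\alpha'-\alpha}-1\}$ in (d), and $Q(t)=ct^\alpha\{(Rt)^{\alpha'-\alpha}-1\}$ in (e). Fix a sufficiently small $\xi>0$. For $0\le j\le2k$, the quantity $|t^jQ^{(j)}(t)|$ is bounded in (c), (d) and (e) by constant multiples of, respectively,

$$\delta r_ct^\alpha,\qquad\delta r_\alpha t^\alpha(z^\xi+z^{-\xi}),\qquad\delta\rho t^\alpha\{(Rt)^\xi+(Rt)^{-\xi}\}.\tag{A.9}$$

We need two consequences. The first is

$$|P^{(j)}(t)|\lesssim\delta\epsilon H^{-j}(1+|t-T|/H)^3,\tag{A.10}$$

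for $j=0$ and $t\ge0$, and for $1\le j\le2k$ and $t\ge T/2$. To check this, note that $|t-T|/H=m|z-1|$. Cases (a) and (b) are immediate. In (c), $P=\delta r_cT^\alpha(1-z^\alpha)$ and $r_cT^\alpha\le m\epsilon$. In (d), $P(T)=P'(T)=0$ and $|P^{(j)}|\lesssim\delta m^2\epsilon T^{-j}z$ for $j\ge2$ and $z\ge\frac12$, so Taylor's theorem applies; also $|P|\lesssim\delta m^2\epsilon$ for $z\le\frac12$. In (e), $\rho R^\xi/\epsilon$ is negligible.

For the second, put $A_s=\max_{j\le2k}\sup_{s/4\le t\le s}s^j|Q^{(j)}(t)|$. Unless $\alpha=2\le\eta$,

$$\sum_{1/R<s\le1}A_ss^{-\eta}\lesssim\delta,\qquad\sum_{s\le1/R}A_ss^{-\alpha/2}\lesssim\delta n^{-1/2}.\tag{A.11}$$

If $\eta<\alpha$, the second sum is empty, and $A_s\lesssim\delta s^{\alpha-\xi}$ in the first. If $\eta=\alpha<2$, we are in Setting I. The sums are then $O(\delta r_c\log n)$ and $O(\delta r_cn^{-1/2})$, and $r_c\log n\to0$.

If $\alpha<\min(\eta,2)$, the last bound in (A.9) dominates the other two, because $r_c\le\rho$ in (c) and $r_\alpha(RT)^\xi\le\rho$ in (d). Both sums are then bounded by geometric series with largest terms near $s=1/R$. They are $O(\delta\rho R^{\eta-\alpha})=O(\delta)$ and $O(\delta\rho R^{-\alpha/2})=O(\delta n^{-1/2})$. This proves (A.11).

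*Step 2: The two jump laws.* Let $v$ and $q$ be even smooth functions with values in $[0,1]$. Take $v=1$ on $[-\frac12,\frac12]$ and $v=0$ outside $[-1,1]$. Take $q=1$ for $|t|\le T-h$ and $q=0$ for $|t|\ge T-h+H$, with $|q^{(j)}|\lesssim H^{-j}$. Define a real function $u$ by

$$u^{\rm Ft}(t)=-P(t)q(t)-Q(t)v(Rt),\tag{A.12}$$

where $v(Rt)$ is read as zero if $R=\infty$. Note that $u^{\rm Ft}(0)=\lambda'-\lambda$.

We first show that $|u^{\rm Ft}|\lesssim\delta\omega$. The second term in (A.12) is $O(\delta)$ and is supported in $[-1,1]$. For the first term use (A.10). In the ordinary smooth case, $H=T$ and $\omega\gtrsim\epsilon$ on $[0,2T]$. In the supersmooth case,

$$\omega(t)/\epsilon\ge\exp\{\gamma\min(1,\beta)(T-t)/H\}\qquad(0\le t\le T).$$

The support of $q$ extends beyond $T$ only if $H=T^{1-\beta}$, and then $\omega(T+H)\gtrsim\epsilon$.

Next we construct an even function $u_+\ge|u|$ such that

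$$\int(1+|x|^\eta)u_+(x)\,dx\lesssim\delta,\qquad|u_+^{\rm Ft}|\lesssim\delta\omega.\tag{A.13}$$

Fix an even probability density $f_*\asymp(1+|x|)^{-2k}$ whose characteristic function vanishes outside $[-1,1]$. One is obtained by convolving a density proportional to $(1+|x|)^{-2k}$ with an even Schwartz density having that spectral support. Put $f_{*,r}(x)=rf_*(rx)$.

Integration by parts gives the following domination principle. If $U$ is supported where $|t|\lesssim r$, and $|U^{(j)}|\le Ar^{-j}$ for $j\le2k$, then the inverse Fourier transform of $U$ is bounded by a constant multiple of $Af_{*,r}$.

With $v_1(t)=v(t)-v(2t)$, write

$$u^{\rm Ft}=\{\lambda'-\lambda-\mathrm it(b'-b)\}q+\sum_{1<s\le8T}Qq\,v_1(t/s)+\sum_{1/R<s\le1}Q\,v_1(t/s).$$

The inverse transform of the last sum is dominated by a multiple of $\sum_{1/R<s\le1}A_sf_{*,s}$. This satisfies (A.13), by (A.11) and because its spectrum lies in $[-1,1]$. In the excepted case $\alpha=2\le\eta$ we are in Setting I and $Q$ is a polynomial. The last sum is then the smooth function $Qv$, and a multiple of $\delta f_*$ suffices.

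Now consider the first two terms. In the supersmooth case their derivatives up to order $2k$ have integrals, in modulus, at most $\delta\epsilon$ times a power of $T$. Their inverse transform is therefore dominated by $\delta f_*$. In the ordinary smooth case it is dominated by a multiple of

$$\delta\epsilon f_{*,T}+\sum_{1<s\le8T}A_sf_{*,s}.$$

By (A.9) this has mass and $\eta$th moment $O(\delta\epsilon)$. Its spectrum lies in $[-8T,8T]$, where $\omega\gtrsim\epsilon$. Adding the dominating functions gives (A.13).

Finally, put $\ell=\min(1,h)$ and $\nu_*=\delta\ell^\eta f_{*,\ell}$, which also satisfies the bounds in (A.13). Identifying densities with measures, define

$$\lambda F_0=\lambda_\circ F_\circ+u_++\nu_*,\qquad\lambda'F_1=\lambda F_0+u,$$

where $\lambda_\circ=\lambda-O(\delta)$ is chosen to give $F_0$ unit mass. Both $F_0$ and $F_1$ are probability laws. Since $\theta_\circ$ is interior, both satisfy (2.2) if $\delta$ is small. Thus $\theta_0=(b,c,\alpha,\lambda,F_0)$ and $\theta_1=(b',c',\alpha',\lambda',F_1)$ belong to $\Theta(\mathcal U)$ for large $n$.

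*Step 3: Distance between the laws of $X$.* Let $g_j$ and $\phi_j$ be the density and characteristic function of $X$ under $\theta_j$. By (A.12), $\phi_1=\phi_0\exp\{P(1-q)-Qv(R\,\cdot)\}$. The two terms in the exponent have disjoint supports, so

$$\phi_1-\phi_0=\phi_0\{e^{P(1-q)}-1\}+\phi_0\{e^{-Qv(R\,\cdot)}-1\}.$$

Write $g_1-g_0=d_1+d_2$ accordingly. We show that $\int d_j^2/g_0\lesssim\delta/n$ for $j=1,2$. We use the following consequence of Jensen's inequality: for a signed measure $\Pi'$ and a probability measure $\Pi$, the quantity $\int(d\Pi'/d\Pi)^2d\Pi$ does not increase when the same Markov kernel is applied to both.

For $d_1$, let $g_W$ be the stable density and $g_*$ its convolution with the compound Poisson law having jump measure $\nu_*$. Then

$$g_*\gtrsim g_W+g_W*\nu_*\gtrsim\delta\ell^{1+\eta_*}(1+\ell|x|)^{-2k}.\tag{A.14}$$

If $\eta_*=\eta$, the last bound comes from $g_W*\nu_*$. Otherwise $\eta_*=\alpha<2$, and it comes from $g_W(x)\gtrsim(1+|x|)^{-1-\alpha}$.

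Define $D$ by

$$D^{\rm Ft}=e^{-c|t|^\alpha}\{e^{P(1-q)}-1\}=\int_0^1P(1-q)\exp\{-c|t|^\alpha+rP(1-q)\}\,dr.$$

The transform of $\nu_*$ vanishes on the support of $1-q$. Hence $d_1$ and $g_0$ are the convolutions of $e^{-\int\nu_*}D$ and $g_*$ with one and the same probability law, and $\int d_1^2/g_0\le\int D^2/g_*$.

For $t\ge T-h$ put $y=(t-T)/h$, so that $z=1+yT^{-\alpha}$. The real part of the exponent under the integral is a convex combination of $-ct^\alpha$ and $-c't^{\alpha'}-(\lambda'-\lambda)$. Both equal $-cT^\alpha+O(1)$ for $|y|\le1$, and $c'T^{\alpha'}\sim cT^\alpha$. For $y\ge1$, considering $z\le2$ and $z>2$ separately gives $T^\alpha(z^{\alpha'}-1)\gtrsim y^{\alpha/2}$.

For $j\ge1$, the $j$th derivative of $ct^\alpha$ is $O\{h^{-j}(2+y)\}$. Together with (A.10) and $H\ge h$, these bounds show that, for some $C_1,C_2>0$ and all $j\le k$,

$$|(D^{\rm Ft})^{(j)}(t)|\lesssim\delta\epsilon e^{-cT^\alpha}h^{-j}(2+y)^{C_1}\exp(-C_2|y|^{\alpha/2}).$$

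Also $D^{\rm Ft}$ is Hermitian and vanishes for $|t|\le T-h$. By (A.14), Parseval's identity and $\ell\le h$,

$$\int\frac{D^2}{g_*}\lesssim\frac1{\delta\ell^{1+\eta_*}}\int\big\{|D^{\rm Ft}|^2+\ell^{2k}|(D^{\rm Ft})^{(k)}|^2\big\}\lesssim\delta\,h\ell^{-1-\eta_*}\epsilon^2e^{-2cT^\alpha}=\frac\delta n.$$

The last equality uses $h\ell^{-1-\eta_*}=T^\kappa$ and (2.5).

The term $d_2$ vanishes if $R=\infty$. Otherwise $\alpha<2$, and the Lévy density of $W$ is at least $\nu(x)=C_3(1+|x|)^{-1-\alpha}$ for some $C_3>0$. The compound Poisson law with jump density $\nu$ is then a convolution factor of $g_0$.

Let $u_R$ have transform $-Qv(R\,\cdot)=-\sum_{s\le1/R}Q\,v_1(\cdot/s)$. The domination principle shows that $u_R$ is integrable, and $\int u_R=-Q(0)=0$. With (A.11) it also gives

$$\Big(\int u_R^2/\nu\Big)^{1/2}\lesssim\sum_{s\le1/R}A_ss^{-\alpha/2}\lesssim\delta n^{-1/2}.$$

On finite sequences of jumps, consider the measures

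$$\Pi=e^{-\int\nu}\sum_{j\ge0}\frac{\nu^{\otimes j}}{j!},\qquad\Pi'=e^{-\int\nu}\sum_{j\ge0}\frac{(\nu+u_R)^{\otimes j}}{j!}.$$

Both have mass 1, and $\int(d\Pi'/d\Pi)^2d\Pi=\exp(\int u_R^2/\nu)$. Summing the jumps and adding the remaining independent part of $X$ maps $\Pi$ to $g_0$ and $\Pi'-\Pi$ to $d_2$. Therefore

$$\int d_2^2/g_0\le\exp\Big(\int u_R^2/\nu\Big)-1\lesssim\delta^2/n.$$

It follows that $\int(g_1-g_0)^2/g_0\lesssim\delta/n$. For small $\delta$, the chi-squared divergence between the two laws of the sample is at most 1, and their total variation distance is at most $\frac12$. Every test between them then has an error probability of at least $\frac14$. So the theorem holds for any target whose values at $\theta_0$ and $\theta_1$ differ by at least a positive multiple of its rate. By Step 1, this covers $b$, $c$, $\alpha$ and $\lambda$.

*Step 4: Separation of the jump laws.* Choose among (b), (c) and (d) so that $|\lambda'-\lambda|\gtrsim\delta r_\lambda$. On $[T/4,T/2]$ the function $P$ is real, has constant sign, and satisfies $|P|\gtrsim|\lambda'-\lambda|$. This is clear in (b) and (c). In (d) it follows from

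$$P(t)=c\alpha T^\alpha\int_z^1(r^{\alpha'}-r^\alpha)\,\frac{dr}r.$$

On the same interval, the characteristic functions of $F_0$ and $F_1$ satisfy

$$\lambda'(\chi_1-\chi_0)=-P-(\lambda'-\lambda)\chi_0=-P\{1+o(1)\}.$$

Let $\varphi\ge0$ be smooth, nonzero and supported in $[\frac14,\frac12]$. Then

$$\delta r_\lambda\lesssim\Big|\frac1T\int\varphi(t/T)(\chi_1-\chi_0)(t)\,dt\Big|=\Big|\int\varphi^{\rm Ft}(Tx)\,d(F_1-F_0)(x)\Big|.$$

The right-hand side is at most $\|(\varphi^{\rm Ft})'\|_1\|F_1-F_0\|_\infty$. If $\omega$ is integrable, it is also at most $T^{-1}\|\varphi^{\rm Ft}\|_1\|F_1'-F_0'\|_\infty$. This gives the required separation for $F$ and $f$.

Finally, $u$, $u_+$ and $\nu_*$ are even in these three alternatives. Hence

$$a(F_1)-a(F_0)=-\frac{(\lambda'-\lambda)\lambda_\circ}{\lambda\lambda'}\,a(F_\circ),$$

whose modulus is at least a positive multiple of $\delta r_\lambda$ when $a(F_\circ)\ne0$. ∎
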